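# Graph Shift Need Not Converge: Jamming and Undecidability with Finite Replicator Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Shift (GS) Algorithm alternates a neighborhood expansion with $m_k$ steps of replicator dynamics. The convergence theorem of Fan and Cao states that it terminates at a KKT point or has a subsequence converging to one. We show that, for finite $m_k$, the subsequence cannot be replaced by the whole sequence, and that the theorem itself fails. On two explicit graphs, with 19 and 25 vertices, the algorithm oscillates forever between two points, neither of which is a KKT point. No rate of growth of $m_k$ prevents this. For every constant $m_k=m$, the algorithm also simulates any counter machine. Its termination is therefore undecidable, and the length of its terminating runs has no computable bound, already on graphs of fixed size. Finally, capping the expansion step makes the whole sequence converge to a KKT point on every graph.

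**Keywords:** Graph Shift; replicator dynamics; Zangwill's theorem; jamming; undecidability.

## 1. Introduction

The GS Algorithm of Liu and Yan [7] finds dense subgraphs by climbing a quadratic function on the simplex. It builds on dominant set clustering [10], which runs replicator dynamics on the whole graph. GS runs the dynamics on a small subgraph and then adds the outside vertices that would increase the objective. This scheme is used in clustering and pattern matching [6, 7].

Fan and Cao [4] studied its convergence through Zangwill's theorem [15]. They concluded that every run terminates at a Karush–Kuhn–Tucker (KKT) point or has one as a limit point. Their argument treats each replicator phase as a finite number $m_k$ of steps, as do their experiments. Two improvements suggest themselves: convergence of the whole sequence, and a bound on the number of rounds. Both look plausible, because replicator dynamics alone is monotone [3] and converges [8].

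Failures of convergence have a long history in optimization. Wolfe [13] showed that a feasible direction method can *jam* at a nonstationary point. Powell [11] made coordinate descent cycle among such points, and Wächter and Biegler [12] gave a counterexample for interior point methods. For GS, Yang et al. [14] require each phase of their variant to reach a KKT point of the current subgraph. Anagnostides et al. [2] recently used very small coordinates to delay multiplicative weights for an exponential, but finite, time. We know of no earlier nonconvergent run of GS.

The classical examples do not transfer directly. The objective of GS is quadratic, and a run that does not converge must abandon its entire support infinitely often while the objective barely changes (Section 5). We construct such runs. Each new support includes an improving vertex of tiny mass. The expansion ignores this vertex because it is already in the support, and discards it before the replicator dynamics can amplify it.

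Our contributions are as follows.

1. We give explicit runs with no KKT limit point, for constant, slowly growing and arbitrarily fast growing $m_k$.
2. We show that GS can fail to converge even when all its limit points are local maxima.
3. We prove that, for each constant $m_k$, it is undecidable whether the conclusion of [4] holds for a given input.
4. We prove convergence for almost every matrix, and for every matrix once the expansion step is capped.

Section 2 defines the algorithm. Section 3 presents the explicit examples, and Section 4 maps counter machines to GS. Section 5 gives the positive results, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Mapping Definition

An *affinity matrix* $A$ is symmetric and nonnegative, with zero diagonal. On the simplex $\Delta^n$ put
$$g(x)=x^TAx,\qquad \operatorname{ex}_i(x)=(Ax)_i-g(x).$$
We call $\operatorname{ex}_i$ the *excess* of vertex $i$. Since $\sum_i x_i\operatorname{ex}_i(x)=0$, the set of KKT points is
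$$\Gamma=\{x:\operatorname{ex}_i(x)\le0\text{ for all }i\}.$$

The replicator step is $B(x)_i=x_i(Ax)_i/g(x)$. We exclude the trivial case in which it would be applied with $g(x)=0$.

For the expansion $C$, let $v_i=\max(\operatorname{ex}_i(x),0)$ outside the support of $x$, and $v_i=0$ on it. If $v=0$, then $C(x)=x$. Otherwise let $s=\sum_i v_i$ and $y=v/s$. Then $C(x)=(1-\tau)x+\tau y$, where $\tau\in(0,1]$ maximizes $g$ on this segment:
$$\tau=\begin{cases}1,& g(y)\ge x^TAy,\\[2pt] \dfrac{x^TAy-g(x)}{2x^TAy-g(x)-g(y)},&\text{otherwise.}\end{cases}\tag{1}$$
This is the rule in [4, Appendix A], with $\tau=st^*$ and $\lambda=g(x)$. It strictly increases $g$, because
$$x^TAy=g(x)+\sum_i y_iv_i>g(x).\tag{2}$$
An expansion with $\tau=1$ is a *jump*. It moves to a disjoint support.

### 2.2 Schedules and Stopping Criterion

A *schedule* is a sequence of positive integers $m_1,m_2,\dots$. Round $k$ computes
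$$x^{(k)}=B^{m_k}\big(C(x^{(k-1)})\big),$$
and the algorithm stops on reaching $\Gamma$. As in [4], arithmetic is exact and small coordinates are not deleted.

In [4], $m_k$ is described as the number of steps needed to reach a mode of the subgraph. In general a mode is reached only in the limit. One must therefore either cut each phase short or idealize it by taking $m_k=\infty$. Our examples concern finite phases, and Section 5 also treats the idealization.

### 2.3 Three Lemmas

The definitions above and the following lemmas also apply when the diagonal is nonzero. The first lemma is classical [3, 8]. Appendix A proves it in the form we need.

**Lemma 1.** *If $g(x)>0$, then $\log g(Bx)-\log g(x)\ge2\|\sqrt{Bx}-\sqrt x\|_2^2$, and the sequence $B^tx$ converges.*

The second lets us start from a single vertex, as GS normally does.

**Lemma 2.** *Let $g(y)>1/2$. Add a vertex $o$ with $a_{oi}=y_i/2$ and $a_{oo}=0$. Then $C(e_o)=y$, and $o$ never re-enters the support. Local maxima of value above $1/2$ are preserved, as is their strictness.*

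*Proof.* At $e_o$ we have $v=y/2$ and $e_o^TAy\le1/2$, so (1) gives a jump. Afterwards $(Ax)_o\le1/2<g(x)$. If $g(x)>1/2$ and $0<t\le1$, then $g((1-t)x+te_o)\le(1-t)^2g(x)+t(1-t)<g(x)$. ∎

**Lemma 3.** *Replace every vertex by a class of $L$ vertices. Suppose that each vertex of class $i$ has average weight $c\,a_{ij}$ to class $j$, for a constant $c>0$. Then GS preserves uniformity within classes, and the class masses follow GS for $A$.*

*Proof.* At such points, $g$ and all excesses are multiplied by $c$. The maps $B$ and $C$ are unaffected by this factor, and the common class size cancels in $v/s$. ∎

To remove a diagonal, take $L=2$, with weight $a_{ij}$ between different classes and weight $2a_{ii}$ between the twins $i',i''$. The new objective is
$$g(\text{class masses})-\sum_i a_{ii}(x_{i'}-x_{i''})^2.\tag{3}$$

## 3. Nonconvergence of the GS Algorithm

### 3.1 Two Explicit Graphs

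Each graph has two identical halves. A half contains $\nu$ vertices of type $a$, one of type $b$, and one of each *numbered* type $1,2,\dots$. Type $j$ has a cost $d_j$, with $d_a=d_b=0$.

Each half is bipartite. Its left side is $\{b,2\}$, and its other vertices form the right side. Vertices of types $i,j$ on opposite sides of one half are joined with weight $2(1-d_i-d_j)$. Vertices of types $i,j$ in different halves are joined with weight $K_{ij}$.

Types are ordered $a,b,1,2,\dots$. Beside $K$ we display a derived matrix $V$, defined in (6), whose columns are the numbered types.

**The graph $G_1$** has 18 vertices, with $\nu=3$ and $(d_1,\dots,d_5)=(\frac14,-\frac18,\frac78,1,1)$:
$$8K=\begin{pmatrix}8&8&6&16&16&8&16\\8&8&10&0&0&8&0\\6&10&2&12&12&4&12\\16&0&12&2&2&10&2\\16&0&12&2&2&0&2\\8&8&4&10&0&0&0\\16&0&12&2&2&0&1\end{pmatrix},\quad 16V=\begin{pmatrix}2&6&22&16&24\\6&-10&6&16&8\\0&0&20&14&22\\0&0&0&10&2\\0&0&0&0&2\\0&0&6&8&8\\0&0&0&0&1\end{pmatrix}.$$

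**The graph $G_2$** has 24 vertices, with $\nu=7$ and $(d_1,\dots,d_4)=(0.1,\,0.4,\,0.6,\,-0.1)$:
$$20K=\begin{pmatrix}20&20&17&11&17&17\\20&20&23&29&23&23\\17&23&13&7&13&13\\11&29&7&13&7&7\\17&23&13&7&13&13\\17&23&13&7&13&1\end{pmatrix},\quad 40V=\begin{pmatrix}1&7&21&-7\\7&25&27&-1\\0&0&20&-8\\0&0&20&-8\\0&0&20&-8\\0&0&20&-20\end{pmatrix}.$$

### 3.2 The Two Procedures on These Graphs

Call a point *regular* if it is supported in one half, equal on the vertices of type $a$, and positive on types $a$ and $b$. Let the right and left sides have masses $\frac12+\eta$ and $\frac12-\eta$. The point is *balanced* if $\eta=0$.

Let $z_j$ be the mass of type $j$ divided by the mass of its side. For a numbered type $j$, let $\bar j\in\{a,b\}$ be the lettered type on the same side, and put $\rho_j=z_j/z_{\bar j}$. Then
$$g=(1-4\eta^2)(1-D),\qquad D=\sum_j d_jz_j.\tag{4}$$

One replicator step makes a regular point balanced. With $\bar d=\sum_{j\ne2}d_jz_j$, it acts by
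$$\rho_j\mapsto\rho_j\,\frac{1-d_j-d_2z_2}{1-d_2z_2}\quad(j\ne2),\qquad \rho_2\mapsto\rho_2\,\frac{1-d_2-\bar d}{1-\bar d}.\tag{5}$$

Both matrices satisfy $K_{ia}+K_{ib}=2$. Hence, at a balanced point $x$, a vertex of type $i$ in the other half has excess exactly $(Vz)_i$, where
$$V_{ij}=\tfrac12(K_{ij}-K_{i\bar j})+d_j.\tag{6}$$
When these excesses are nonnegative and not all zero, let $J(x)$ be the point in the other half with coordinates proportional to them.

Throughout this section and its proofs, $\varepsilon$ is sufficiently small and implied constants are absolute. We write $f\approx h$ for $f=(1+O(\varepsilon))h$. The next three propositions are proved in Appendices B–D.

**Proposition 1.** *Let $x$ be balanced, with $Vz\ge0$, $0<z_1=O(\varepsilon)$, $z_2=O(\varepsilon z_1^2)$ and $z_j=O(z_1z_2)$ for $j\ge3$. Then $y=J(x)$ has ratios $\rho_j'\approx(Vz)_j/(V_{b1}z_1)$, and*
$$g(y)-x^TAy\ge(\kappa-O(\varepsilon))z_2-\sum_{j:\,d_j>0}d_j\rho_j',\tag{7}$$
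*where $\kappa=7/24$ for $G_1$ and $\kappa=9/70$ for $G_2$. If $x$ is positive on its whole half and the right side of (7) is nonnegative, then $C(x)=J(x)$.*

In $G_1$, call a regular point *$m$-good* if it is positive on its whole half and:

- **(G1)** $\rho_1\le\varepsilon$ and $\rho_2\le\varepsilon8^{-m}\rho_1^2$;
- **(G2)** $\rho_1\rho_2\le\rho_3\le6^m\rho_1\rho_2/8$;
- **(G3)** $\rho_4/\rho_1$ and $\rho_5/\rho_3$ are within $1\%$ of $3/10$ and $1/2$, respectively.

For $m\ge3$, balanced rational $m$-good points exist: choose $\rho_1,\dots,\rho_5$ in order.

**Proposition 2.** *Let $3\le m\le m'\le m(m+1)/2$, and let $x$ result from $m$ replicator steps applied to an $m$-good point of $G_1$. Then $C(x)=J(x)$, this point is $m'$-good, and its ratio $\rho_1$ is at most half the original one.*

**Proposition 3.** *There is a constant $m_*$ with the following property. If $m_1\ge m_*$ and $m_{k+1}\ge3m_k$ for all $k$, then the first phase can be started at a balanced point of $G_2$, with $g>1/2$, so that for every $k$ we have $C(x^{(k)})=J(x^{(k)})$ and all numbered $z_j$ at $x^{(k)}$ are $O(0.9^{m_k})$.*

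### 3.3 The Nonconvergence Theorem

**Theorem 1.** *Suppose that the schedule satisfies one of the following for all $k$:*

*(a) $3\le m_k\le m_{k+1}\le m_k(m_k+1)/2$;*

*(b) $m_1\ge m_*$ and $m_{k+1}\ge3m_k$.*

*Then there is an affinity matrix, of order 19 in case (a) and 25 in case (b), on which GS started from a vertex runs forever with strictly increasing objective and has exactly two limit points. At each of them $g=1$ and some excess is at least $1/10$. In case (a), the matrix is rational and depends only on $m_1$.*

*Proof.* Use Lemma 2 to start the first phase at a balanced rational $m_1$-good point of $G_1$, or at the point given by Proposition 3. By Proposition 2 or 3, the iterates alternate between the halves and the numbered masses tend to zero.

The two limit points $p,p'$ therefore put mass $1/2$ on each of the types $a,b$ of one half. They have $g=1$. A vertex of type $j$ in the same half has excess $-d_j$. This is $1/8$ for type 2 in $G_1$, and $1/10$ for type 4 in $G_2$. ∎

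In case (b), $\|Bx^{(k)}-x^{(k)}\|=O(0.9^{m_k})$, since $p$ and $p'$ are fixed by $B$. A failing run can thus meet any prescribed sequence of positive tolerances on this residual.

The example also locates the gap in [4], whose Proposition 5 asserts that $C$ is closed outside $\Gamma$. Along alternate rounds, $x^{(k)}\to p$ and $C(x^{(k)})\to p'$. However, $C(p)$ lies in the same half as $p$, since the other half has zero excess at $p$. The expansion depends on the support, which is not continuous in $x$.

## 4. Mapping from Counter Machines to the GS Algorithm

In this section $m_k=m$, for an arbitrary fixed $m\ge1$.

### 4.1 Counter Machines

A two-counter machine has finitely many states, one of which is halting. Every other state either increments a counter, or tests a counter for zero and decrements it if it is positive. The next state may depend on the test. There is a fixed machine for which halting from a given configuration is undecidable [9].

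We use a piecewise linear encoding of a standard kind (compare [5]). State $q$ with counter values $n_1,n_2$ has the *code*
$$w=(e_q,2^{-n_1},2^{-n_2})\in[0,1]^r.$$
The state coordinates sum to 1, so constants can be written as linear forms in $w$. Each transition $\gamma$ then acts by a linear map $L_\gamma$, with $0\le(L_\gamma w)_j\le2$ on all codes.

For a transition out of state $q$, let $\xi$ be the relevant counter coordinate. Its *guard* is the linear form
$$H_\gamma(w)=\begin{cases}2w_q-1,&\text{for an increment},\\ 4\xi-3-4(1-w_q),&\text{for a zero branch},\\ 3-4\xi-4(1-w_q),&\text{for a decrement}.\end{cases}$$
On any code, the applicable transition has $1\le H_\gamma\le3$, and all others have $H_\gamma\le-1$.

### 4.2 Mapping

Let $Z$ consist of *data vertices* $(\gamma,j,\pm)$ for $0\le j\le r$, two *timers* $t_1,t_2$, and a *hidden vertex* $h$. Fix a small rational $\varepsilon>0$ and put $\beta=\varepsilon^6$. Table 1 assigns to each $z\in Z$ three numbers, a linear form $U_z$ and a vector $\phi_z\in\mathbb R^r$. We use the conventions $(L_\gamma w)_0=0$ and $e_0=-(1,\dots,1)$.

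**Table 1. Parameters of the vertices in $Z$.**

| $z$ | $c_z$ | $\sigma_z$ | $\theta_z$ | $U_z(w)$ | $\phi_z$ |
|---|---|---|---|---|---|
| $(\gamma,j,\pm)$ | $\varepsilon^2$ | $\pm1$ | $0$ | $4H_\gamma(w)+(L_\gamma w)_j$ | $e_j$ |
| $t_1$ | $\varepsilon^2$ | $0$ | $\varepsilon^2-(m+\frac12)\varepsilon^4$ | $4-8w_{\rm halt}$ | $0$ |
| $t_2$ | $2\varepsilon^2$ | $0$ | $-\varepsilon^2$ | $4-8w_{\rm halt}$ | $0$ |
| $h$ | $-\beta$ | $0$ | $-3\beta$ | $4-8w_{\rm halt}$ | $0$ |

Take $N\ge4$ layers, indexed modulo $N$. Layer $\ell$ consists of an *anchor* $p_\ell$, a *driver* $u_\ell$ and a copy $Z_\ell$ of $Z$. Put $a_{ij}=1+M(i,j)$, where $M$ is symmetric. For $z,\tilde z\in Z_\ell$ and $z'\in Z_{\ell+1}$, its entries are
$$\begin{aligned}
&M(p_\ell,p_\ell)=M(p_\ell,p_{\ell+1})=M(p_\ell,u_\ell)=M(u_\ell,u_\ell)=0,\\
&M(p_\ell,z)=-c_z,\qquad M(u_\ell,z)=\sigma_z,\\
&M(z,\tilde z)=-c_z-c_{\tilde z},\quad\text{except that }M(h_\ell,h_\ell)=3\beta,\\
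&M(z',p_\ell)=M(z',p_{\ell-1})=M(z',u_\ell)=0,\\
&M(z',z)=-2c_z+\varepsilon^3\sigma_zU_{z'}(\phi_z),\\
&M(p_{\ell+1},z)=-2c_z+\theta_z,\\
&M(p_{\ell+1},p_{\ell-1})=M(p_{\ell+1},u_\ell)=-\beta.
\end{aligned}$$
All other entries are $-1$. For small $\varepsilon$, the matrix $A$ is nonnegative. We remove its diagonal afterwards by Lemma 3.

A point $x$ *encodes $w$ in layer $\ell$ with amplitude $\delta>0$* if it is supported in $\{p_\ell\}\cup Z_\ell$ and
$$x_{(\gamma,j,+)}=x_{(\gamma,j,-)},\qquad\sum_{z:\,\sigma_z=1}x_z\phi_z=\delta w,$$
$$x_{t_1}=x_{t_2}=x_h\ge3\delta,\qquad\max_{z\in Z_\ell}x_z\le15\delta.$$
Every code has an encoding of every small amplitude. Put $\delta w_j$ on $(\gamma,j,\pm)$ for one fixed $\gamma$ and all $j\ge1$, put $4\delta$ on each of $t_1,t_2,h$, and put the rest on $p_\ell$.

One machine step takes two rounds. The first expansion brings in the driver, which separates the $+$ and $-$ vertices and so makes $w$ visible to the next layer. The timers then trigger a jump.

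**Proposition 4.** *Let $\varepsilon$ be sufficiently small in terms of the machine and $m$. Suppose that $x$ encodes $w$ in layer $\ell$ with amplitude $\delta\le\varepsilon^7$, and let $y=CB^mCB^m(x)$.*

*(a) All points before the last expansion are within $O(\delta)$ of $e_{p_\ell}$ and lie outside $\Gamma$.*

*(b) If $w$ is not halting, then $y$ encodes the next configuration in layer $\ell+1$, with amplitude at most $\delta/2$.*

*(c) If $w$ is halting, then $y=e_{p_{\ell+1}}$.*

*The same holds if the hidden vertices are omitted from the graph and the encoding.*

The proof is in Appendix E.

### 4.3 Consequences

**Theorem 2.** *For every $m\ge1$ and $N\ge4$, there is a rational affinity matrix on which GS, started from a vertex, has exactly $N$ limit points. They are local maxima with pairwise disjoint supports.*

*Proof.* Omit the hidden vertices and use a machine that never halts. By Proposition 4, the limit points are the $e_{p_\ell}$.

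The only positive terms of $g(x)-1=x^TMx$ have the form $2x_{u_k}x_z$ with $z\in Z_k$. Each has a factor $x_i$ with $M(i,p_\ell)\le-\beta$, namely $i=z$ if $k=\ell$, and $i=u_k$ otherwise. Near $e_{p_\ell}$, these terms are dominated by the terms $2M(i,p_\ell)x_ix_{p_\ell}$. Thus $e_{p_\ell}$ is a local maximum. Now apply Lemma 3 with (3), and then Lemma 2. ∎

**Theorem 3.** *For every $m\ge1$ and every two-counter machine, there is a computable map from initial configurations to rational affinity matrices of one fixed order, with a starting vertex $o$, such that:*

*(a) if the machine halts after $T$ steps, GS stops in round $2T+4$ at a strict local maximum;*

*(b) otherwise, GS has exactly four limit points, none of them in $\Gamma$.*

*Consequently, termination, convergence and the existence of a KKT limit point are each undecidable. No computable function of the input length bounds the number of rounds of the terminating runs.*

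*Proof.* Take $N=4$ and fix $\varepsilon$. Start the first phase at an encoding of the initial configuration with amplitude $\varepsilon^7$.

If the machine does not halt, Proposition 4 shows that the limit points are the $e_{p_\ell}$. At each of them, $h_\ell$ has excess $\beta>0$.

If it halts after $T$ steps, round $2T+3$ reaches some $e_{p_\ell}$. There, $h_\ell$ is the only vertex of positive excess. Since $1+3\beta>1+\beta$, the next expansion jumps to $e_{h_\ell}$. This is a strict local maximum, because $M(i,h_\ell)\le2\beta<M(h_\ell,h_\ell)$ for all $i\ne h_\ell$.

Lemma 3 with (3) removes the diagonal, and Lemma 2 supplies $o$. Only the weights at $o$ depend on the input. The consequences follow by taking the machine of [9]. ∎

The case $m=1$ covers phases that stop after the first step shorter than a fixed tolerance. If the initial amplitude is small enough, every replicator step is that short.

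The examples also have unweighted versions. Without $o$, all our matrices are rational. In Lemma 3, choose $c$ and an even $L$ so that all $cLa_{ij}$ are integers below $L$, and use regular graphs of these degrees within and between classes. Nonconvergence, the absence of KKT limit points and undecidability then hold for unweighted graphs, with a starting point in $\Delta^n$ in place of a starting vertex.

## 5. Convergence for Other GS-type Algorithms

All the failures above use infinitely many jumps. This is the only way convergence can fail.

**Proposition 5.** *For any schedule, a run with finitely many jumps terminates in $\Gamma$ or converges to a point of $\Gamma$. This remains true if $\tau$ is replaced by $\min(\tau,1/2)$.*

The proof is in Appendix F.

**Theorem 4.**

*(a) If $\tau$ is replaced by $\min(\tau,1/2)$, every run terminates in $\Gamma$ or converges to a point of $\Gamma$, for every matrix and schedule.*

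*(b) Outside a set of affinity matrices of measure zero, the same holds for the unmodified algorithm, for all starting points and schedules.*

*(c) If every phase is replaced by its exact limit, GS terminates in $\Gamma$ within $2^n$ rounds.*

*Proof.* Part (a) follows from Proposition 5, since there are no jumps.

Two fixed points $x,x'$ of $B$ with the same support $S$ satisfy $g(x)=x^TAx'=g(x')$. Call this value $\lambda_S$.

For (b), suppose that a run has infinitely many jumps. The objective is increasing and bounded, so by Lemma 1 the lengths of the replicator steps tend to zero. Along a subsequence, the points just before and just after the jumps therefore converge to fixed points of $B$. These have disjoint supports $S,S'$, and $\lambda_S=\lambda_{S'}>0$. Scaling the principal submatrix on $S$ scales $\lambda_S$ and leaves $\lambda_{S'}$ unchanged, so equality holds for at most one scale. By Fubini's theorem, such matrices form a null set.

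For (c), each round ends at a fixed point of $B$. If this point is outside $\Gamma$, the next expansion strictly increases $g$. Hence no value $\lambda_S$ occurs twice. ∎

## 6. Conclusions and Future Work

With exact replicator limits, GS stops within $2^n$ rounds. With finite phases, it can miss the KKT set altogether, however fast the phases lengthen. With phases of constant length, one cannot decide on which inputs this happens. The bad matrices have measure zero, but they include adjacency matrices of unweighted graphs. Capping the expansion step removes the problem.

Our examples do not cover every irregular schedule, and it would be interesting to know whether each schedule admits one. The weights at the starting vertex in Theorem 1(b) come from a limiting argument and may be irrational. We leave open how fast the phases must grow to guarantee a KKT limit point on rational inputs.

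## Appendix A. Proof of Lemma 1

Let $x'=Bx$ and $f_i=(Ax)_i/g(x)$. The probability distribution $a_{ij}x_ix_j/g(x)$ has both marginals equal to $x'$, and under it $f_if_j$ has mean $g(x')/g(x)$. By Jensen's inequality and $\log f\ge2(1-f^{-1/2})$,
$$\log\frac{g(x')}{g(x)}\ge2\sum_i x_i'\log f_i\ge2\|\sqrt{x'}-\sqrt x\|_2^2.$$

For convergence we use [1, Theorem 3.2]. It says that a bounded sequence $\psi_t$ converges if, for some real analytic $\Phi$ on $\mathbb R^n$ and some $c>0$,
$$\Phi(\psi_{t+1})-\Phi(\psi_t)\ge c\,\|\nabla\Phi(\psi_t)\|\,\|\psi_{t+1}-\psi_t\|,$$
and $\Phi(\psi_{t+1})=\Phi(\psi_t)$ implies $\psi_{t+1}=\psi_t$.

Take $\psi=\sqrt x$ and $\Phi(\psi)=g(\psi_1^2,\dots,\psi_n^2)e^{-2\|\psi\|^2}$. On the unit sphere,
$$\partial_i\Phi=4e^{-2}g(x)\psi_i(f_i-1)=4e^{-2}g(x)(\sqrt{f_i}+1)(\psi_i'-\psi_i).$$
Along an orbit, $g$ is bounded away from zero and the $f_i$ are bounded. Both conditions now follow from the first inequality. ∎

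## Appendix B. Proof of Proposition 1

Write $v=Vz$. Both matrices satisfy $\nu V_{a1}=V_{b1}$ and $V_{aj}+V_{bj}=2d_j$. They also satisfy $V_{i1}=V_{i2}=0$ for numbered $i$. Thus
$$\nu v_a\approx v_b\approx V_{b1}z_1,\qquad v_a+v_b=2D,$$
and every numbered $v_i$ is $O(z_1z_2)$, hence smaller than $v_a$ and $v_b$. This gives the formula for $\rho_j'$.

Comparing the total excesses of the two sides, we find that $y$ has imbalance
$$\eta\approx\frac{\nu V_{a2}-V_{b2}}{4V_{b1}}\cdot\frac{z_2}{z_1}.$$
The constant is $7/6$ for $G_1$ and $6/7$ for $G_2$. By (2),
$$x^TAy\le1-D+(\tfrac12+\eta)v_a+(\tfrac12-\eta)v_b=1-\eta(v_b-v_a).$$
Here $V_{b1}-V_{a1}$ is $1/4$ or $3/20$, respectively, so $\eta(v_b-v_a)\approx\kappa z_2$.

By (4), $g(y)\ge1-4\eta^2-\sum_{d_j>0}d_j\rho_j'$. Since $\eta^2=O(z_2^2/z_1^2)=O(\varepsilon z_2)$, we obtain (7).

If $x$ is positive on its whole half, the expansion direction is $J(x)$. The last claim then follows from (1). ∎

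## Appendix C. Proof of Proposition 2

Let $\rho_j$ refer to the $m$-good point, $z_j$ to $x$, and $\rho_j'$ to $J(x)$. Put $\varphi=2^m\rho_2\le\varepsilon^34^{-m}$.

**The replicator phase.** Initially all ratios are $O(\varepsilon)$. By (5), those on the right side never increase. So $\bar d=O(\varepsilon)$, and each step multiplies the ratio of type 2 by a factor in $[1,2]$. That ratio therefore stays at most $\varphi$.

Types 4 and 5 receive the same total factor $\pi$, where $0<\pi\le(\varphi/8)^m$. Since $m\varphi=O(\varepsilon)$,
$$z_1\approx(3/4)^m\rho_1,\qquad z_3\approx8^{-m}\rho_3,\qquad z_4\approx\pi\rho_4,\qquad z_5\approx\pi\rho_5,$$
and $(1-O(\varepsilon))\rho_2\le z_2\le\varphi$. Conditions (G1)–(G3) now give
$$\frac{z_2}{z_1^2}=O(\varepsilon),\qquad\frac{z_3}{z_1z_2}\le\frac18+O(\varepsilon),$$
$$\frac{z_4}{z_3}=O(2^m\varphi^{m-1})=O(\varepsilon),\qquad\frac{z_5}{z_4}=O(6^m\rho_2)=O(\varepsilon).$$

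**The jump.** All entries of $Vz$ are positive, so Proposition 1 applies:
$$\rho_1'\approx\frac{10z_3}{3z_1},\quad\rho_2'\approx\frac{5z_4}{3z_1},\quad\rho_3'\approx\frac{z_5}{3z_1},\quad\rho_4'\approx\frac{z_3}{z_1},\quad\rho_5'\approx\frac{z_5}{6z_1}.\tag{8}$$
Consequently,
$$\sum_{d_j>0}d_j\rho_j'\approx\frac{11z_3}{6z_1}\le\Big(\frac{11}{48}+O(\varepsilon)\Big)z_2.$$
Since $\kappa=14/48$, we have $C(x)=J(x)$.

**The new point is $m'$-good.** Condition (G3) follows from (8). Next,
$$\frac{\rho_3'}{\rho_1'\rho_2'}\approx\frac3{50}\cdot\frac{z_1z_5}{z_3z_4}\approx\frac3{50}\,6^m\,\frac{\rho_5/\rho_3}{\rho_4/\rho_1}.$$
This is within $3\%$ of $6^m/10$. Since $3\le m\le m'$, it lies in $[1,6^{m'}/8]$, which is (G2).

Also $\rho_1'=O(z_2)=O(\varepsilon\rho_1^2)\le\rho_1/2$. Finally, (8) and the lower bound in (G2) give $\rho_1'=\Omega(12^{-m}\varphi)$ and $\rho_2'=O(6^{-m}\varphi^m)$. Using $8^{m'}\le4^{m^2+m}$,
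$$8^{m'}\frac{\rho_2'}{(\rho_1')^2}=O\big(4^{m^2+m}\,24^m\varphi^{m-2}\big)=O\big(1536^m\varepsilon^{3(m-2)}\big)=O(\varepsilon^3).$$
The last bound is uniform in $m\ge3$ because $m\le3(m-2)$. This proves (G1). ∎

## Appendix D. Proof of Proposition 3

Put $m_0=m_1/3$ and $\varepsilon=0.92^{m_0}$, which is small when $m_*$ is large. For a parameter $\alpha\in[0,1]$, start from the balanced point with
$$\rho_1=\rho_2=\rho_3=(4/9)^{m_0},\qquad\rho_4=\alpha\rho_3.$$
By (4) it has $g>1/2$. We first study the sequence obtained by using $J$ in place of $C$. Let $\chi_k$ be the value of $z_4/z_3$ at the end of phase $k$.

**Estimates.** Suppose that phase $k$ starts with
$$\rho_1=\rho_3,\qquad (4/9)^{m_{k-1}}\le\rho_1,\rho_2\le3(4/9)^{m_{k-1}},\tag{9}$$
and that $\chi_k\le1$. By (5), each step multiplies $\rho_4/\rho_3$ by at least $11/4$. Hence $\rho_4\le\rho_3$ throughout the phase, and $\bar d\ge0$.

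The ratios $\rho_1,\rho_2,\rho_3$ are therefore multiplied at each step by at most $0.9$, $0.6$ and $0.4$. The terms $z_2$ and $\bar d$ in (5) thus sum to $O(\varepsilon)$ over the phase. At its end,
$$z_1\approx0.9^{m_k}\rho_1,\qquad z_2\approx0.6^{m_k}\rho_2,\qquad z_3\approx0.4^{m_k}\rho_1,$$
where the $\rho_j$ are the values in (9). Both $z_2/z_1^2$ and $z_3/(z_1z_2)$ are
$$O\big((20/27)^{m_k}(9/4)^{m_{k-1}}\big)=O(\varepsilon),$$
because $m_k\ge3m_{k-1}$ and $(20/27)^3(9/4)<0.92$.

Since $z_4\le z_3$, we have $Vz\ge0$. Proposition 1 and the rows of $V$ give
$$\rho_1'=\rho_3'\approx\rho_2'\approx\frac{20-8\chi_k}{7}\Big(\frac49\Big)^{m_k},\qquad\frac{\rho_4'}{\rho_3'}=\frac{1-\chi_k}{1-2\chi_k/5}.\tag{10}$$
So (9) holds for the next phase. Moreover, $\rho_j'=O(z_3/z_1)=O(\varepsilon z_2)$, so the right side of (7) is positive.

**Choice of $\alpha$.** By (10),
$$\chi_k=1\ \Rightarrow\ \chi_{k+1}=0,\qquad\chi_k=0\ \Rightarrow\ \chi_{k+1}>1.\tag{11}$$
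The function $\chi_1$ is continuous in $\alpha$, with $\chi_1(0)=0$ and $\chi_1(1)>1$. It therefore maps some compact interval $I_1$ onto $[0,1]$.

Suppose that nested intervals $I_1,\dots,I_k$ have been chosen, with $\chi_j(I_j)=[0,1]$ for each $j$. Then $\chi_{k+1}$ is defined and continuous on $I_k$. By (11), it maps some compact subinterval $I_{k+1}$ onto $[0,1]$.

Choose $\alpha\in\bigcap_kI_k$. All $\chi_k$ lie in $[0,1]$, so (11) forces $0<\chi_k<1$. Every phase thus ends at a point that is positive on its whole half. By Proposition 1, $C=J$ at these points, and the sequence is a run of GS. ∎

## Appendix E. Proof of Proposition 4

Implied constants depend only on the machine and $m$.

**Exact identities.** Consider a point supported in $\{p_\ell,p_{\ell-1},u_\ell\}\cup Z_\ell$, with masses $\mu_1$ on $p_{\ell-1}$ and $\mu_2$ on $u_\ell$. All sums below are over $Z_\ell$. Put $E=\sum c_zx_z$. Expanding $x^TMx$ gives $1-g(x)=2E+R$, where
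$$R=2\mu_1\mu_2-2E(\mu_1+\mu_2)-\beta x_h^2-2\mu_2\sum\sigma_zx_z.\tag{12}$$
For $z'\in Z_{\ell+1}$ and for the next anchor, it follows that
$$\operatorname{ex}_{z'}=\varepsilon^3U_{z'}\Big(\sum\sigma_zx_z\phi_z\Big)+R,\tag{13}$$
$$\operatorname{ex}_{p_{\ell+1}}=\sum\theta_zx_z-\beta(\mu_1+\mu_2)+R.\tag{14}$$
For a data vertex $z\in Z_\ell$,
$$(Ax)_z=1-\varepsilon^2(1-\mu_1-\mu_2)-E+\sigma_z\mu_2.\tag{15}$$

**Estimates for both phases.** While the mass outside $p_\ell$ is $O(\delta)$, a replicator step multiplies $x_z$ by $1-c_z+O(\delta)$ and each $\mu_i$ by $1+O(\delta)$. We check below that the first expansion adds only $p_{\ell-1}$ and $u_\ell$, with $\tau=O(\varepsilon^2\delta)$. The following estimates therefore hold in the first phase and, after that check, in the second.

After $t\le2m$ replicator steps, $E=\Theta(\varepsilon^2\delta)$, $R=O(\delta^2)$ and $x_{t_2}/x_{t_1}=1-t\varepsilon^2+O(\varepsilon^4)$. So (14) becomes
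$$\operatorname{ex}_{p_{\ell+1}}=\varepsilon^4x_{t_1}(t-m-\tfrac12)+O(\varepsilon^6\delta).\tag{16}$$
The timer $t_1$ has positive mass and negative excess, so none of these points is in $\Gamma$.

Vertices of $Z_{\ell+2}$ have excess at most $-x_{t_1}+O(\varepsilon^2\delta)<0$. The vertices $p_\ell$ and $h_\ell$ are in the support. Every other vertex outside $\{p_{\ell-1},u_\ell,p_{\ell+1}\}\cup Z_{\ell+1}$ has $M(i,p_\ell)\le-\varepsilon^6$, and hence negative excess because $\delta\le\varepsilon^7$. Only vertices of this last set can therefore enter.

**The first expansion.** In the first phase $\mu_1=\mu_2=0$. By (15), all data vertices receive the same factor, so paired vertices keep equal masses. Then (13) equals $-\beta x_h^2\le0$, and (16) is negative at $t=m$.

Both $p_{\ell-1}$ and $u_\ell$ have excess $D_1=2E_1-\beta x_h^2>0$, where $E_1$ is the current value of $E$. The direction is thus $y=(e_{p_{\ell-1}}+e_{u_\ell})/2$, with $g(y)=1/2$ and $x^TAy=1$. By (1),
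$$\mu_1=\mu_2=\frac\tau2=\frac{D_1}{1+2D_1}=2E_1(1+O(\delta)).$$
This completes the check and proves (a).

**The second phase.** By (15), the $+$ vertices receive a common total factor $\Pi_+$, and the $-$ vertices a common total factor $\Pi_-$. At each step the two factors are $1+O(\varepsilon^2)$ and differ by $2\mu_2/g$. Hence $\Pi_+-\Pi_-=\Theta(\varepsilon^2\delta)$. At the end of the phase we therefore have the exact identity
$$\varepsilon^3\sum\sigma_zx_z\phi_z=\Lambda w,\qquad\text{with a scalar }\Lambda=\Theta(\varepsilon^5\delta^2).$$
We also have $\sum\sigma_zx_z=O(\varepsilon^2\delta^2)$ and $E=E_1+O(\varepsilon^4\delta)$. The first two terms of (12) nearly cancel:
$$R=8E_1(E_1-E)+O(\varepsilon^6\delta^2)=O(\varepsilon^6\delta^2).$$
By (13),
$$\operatorname{ex}_{z'}=\Lambda\big(U_{z'}(w)+\omega\big),\qquad\omega=R/\Lambda=O(\varepsilon).\tag{17}$$
The number $\omega$ is the same for all $z'\in Z_{\ell+1}$.

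**The second expansion.** At $t=2m$, the excess (16) is positive and of order $\varepsilon^4\delta$. Hence $s=\Theta(\varepsilon^4\delta)$. Put $\delta'=\Lambda/s=\Theta(\varepsilon\delta)\le\delta/2$. The direction $y$ is supported in $\{p_{\ell+1}\}\cup Z_{\ell+1}$, with
$$y_{z'}=\delta'\max(U_{z'}(w)+\omega,0).$$
Thus $g(y)\ge1-O(\varepsilon^3\delta)$. By (2), $x^TAy\le1-2E+O(\varepsilon^4\delta)=1-\Theta(\varepsilon^2\delta)$. The expansion is therefore a jump to $y$.

If $w$ is halting, every $U_{z'}(w)$ is at most $-2$. So $y=e_{p_{\ell+1}}$, which proves (c).

Otherwise, the vertices of $Z_{\ell+1}$ that enter are $t_1,t_2,h$ and the data vertices of the applicable transition $\gamma$. Their masses lie in $[3\delta',15\delta']$ and satisfy the required equalities. The common offset cancels exactly:
$$\sum_{z':\,\sigma_{z'}=1}y_{z'}\phi_{z'}=\sum_{j=1}^r\big(y_{(\gamma,j,+)}-y_{(\gamma,0,+)}\big)e_j=\delta'L_\gamma w.$$
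This proves (b). If the hidden vertices are omitted, delete the terms containing $x_h$. The argument is otherwise unchanged. ∎

## Appendix F. Proof of Proposition 5

Consider an infinite run. By symmetry of $A$, after a replicator step every vertex in the support has positive weight to some vertex in the support. An expansion that is not a jump preserves this property, since each new vertex has $(Ax)_i>0$. While the property holds, $B$ removes no vertex.

After the last jump and one replicator step, the support can therefore only grow. It eventually equals a fixed set $S$, and from then on $C$ acts as the identity. By Lemma 1, the run converges to some $x^*$.

For $i\notin S$, the excess is nonpositive at every late expansion, so $\operatorname{ex}_i(x^*)\le0$. For $i\in S$, a positive excess at $x^*$ would make $x_i$ grow geometrically forever, which is impossible. Hence $x^*\in\Gamma$. ∎
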